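# Pairwise sufficiency and higher-order correlations in nonlinear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories and recordings of neural populations mostly describe pairs of neurons. We determine how much of the joint activity such a description misses in a nonlinear recurrent network of $N$ neurons with Gaussian couplings and quenched Gaussian noise. At fixed couplings, and throughout the stable phase, we prove exact large $N$ formulas for the connected information of every order. Pairs carry an amount proportional to $N$. Each order $k\ge3$ carries $r^k/2k$ nats in the whole network, where $r$ is an explicit parameter that reaches one at the transition to chaos. The pairwise maximum entropy model therefore misses a bounded number of bits, however large the network, and this number diverges logarithmically at the edge of chaos. All the higher-order information resides in the Jacobian that is neglected in the path-integral treatment of this model. We also compute the exact error of that approximation.

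## 1 Introduction

Most of what is known about the joint activity of large neural populations concerns pairs of neurons. Maximum entropy gives the standard way to ask whether pairs are enough. One takes the most random distribution that reproduces the statistics of all groups of $k$ neurons. The drop in its entropy when $k-1$ is raised to $k$ is the *connected information* $I_k$ [1, 2]. The sum of the $I_k$ is the total dependence among the neurons, and a pairwise description is sufficient when $I_2$ accounts for nearly all of it.

This is the case in small groups of retinal cells [3, 4], while departures appear in larger populations [5]. Roudi, Nirenberg and Latham [6] showed that success in small, weakly active populations is generic and cannot be extrapolated in $N$. Other theoretical work treats small circuits [7], strongly coupled spin systems [8], and effective interactions in asynchronous spiking networks [9]. We know of no nonlinear recurrent network with an extensive amount of dependence for which the $I_k$ have been determined at large $N$.

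Random rate networks [10] are a natural setting for this question. Their covariance matrices have been analyzed in detail with the methods of statistical physics [11, 12, 13]. Mato, Rigatuso and Torroba [14] studied the quenched limit, in which the noise is so slow that the network settles to an equilibrium for each noise sample. They obtained the covariance statistics and the participation dimension from a path integral, after discarding a Jacobian as subleading.

Our starting point is that the weight left by this approximation is exactly a pairwise model. Every interaction among three or more neurons must therefore come from the discarded factor. We prove that, in the stable phase,

$$
I_2=\frac N2\log\frac{G_0}{D}+o(N),\qquad I_k\to\frac{r^k}{2k}\quad(k\ge3).
$$

Here $G_0$ and $D$ are the variances of a neuron and of its noise, and $r<1$ measures the fluctuations of the neuronal gain. The limit also holds for the sum over all $k\ge3$, so pairs account for a fraction $1-O(1/N)$ of the total dependence.

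The upper bounds come from an expansion of the Jacobian in closed synaptic loops. The matching lower bounds are harder. They must exclude every $k$-body model, with arbitrary dependence on the couplings, for neurons that are far from independent. We show that loops involving more than $k$ fluctuating gains are asymptotically independent of every $k$-body observable.

Sec. 2 defines the model, states the theorem and introduces the partition function representation. Sec. 3 contains the large $N$ analysis. Sec. 4 gives applications and a comparison with earlier work, and Sec. 5 concludes. Appendices A to C prove the supporting estimates.

## 2 Model and partition function representation

The network obeys $\tau\dot\phi=-\phi+Wf(\phi)+\xi$, where $f$ acts on each coordinate. The $W_{ij}$ and $\xi_i$ are independent centered Gaussians with variances $\lambda^2/N$ and $D>0$. Both are constant in time, and the equilibria solve

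$$
\phi-Wf(\phi)=\xi. \tag{2.1}
$$

We assume that $f$ is odd, that $f'$ is bounded and Lipschitz, and that for some $p\in[0,1)$

$$
0\le xf'(x)\le f(x)\le C(1+x)^p\qquad(x\ge0). \tag{2.2}
$$

We write $\langle\cdot\rangle_G$ for the average over a centered Gaussian of variance $G$, and $\langle a\rangle_N=N^{-1}\sum_ia_i$. Products of vectors are coordinatewise, and a vector inside a matrix product stands for the corresponding diagonal matrix. The positive constants $C,c$ do not depend on $N$.

By (2.2), $\langle f^2\rangle_G/G$ is nonincreasing and tends to zero. Hence the self-consistent equation

$$
G_0=D+\lambda^2\langle f^2\rangle_{G_0} \tag{2.3}
$$

has a unique solution. We work in the stable phase

$$
\lambda^2\langle f'^2\rangle_{G_0}<1. \tag{2.4}
$$

In mean-field theory, equality in (2.4) marks the onset of chaos for static noise [15]. Define

$$
U=\langle f'\rangle_{G_0},\qquad g=f'-U,\qquad r=\frac{\lambda^2\langle g^2\rangle_{G_0}}{1-\lambda^2U^2}. \tag{2.5}
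$$

Then $r<1$, and $r=1$ at the boundary of (2.4).

Since $f$ is sublinear, (2.1) has a solution by Brouwer's theorem, and every solution satisfies

$$
\langle\phi^2\rangle_N\le C(1+\|W\|)^C+C\langle\xi^2\rangle_N. \tag{2.6}
$$

Let $A=\operatorname{diag}f'(\phi)$. An equilibrium is *stable* if no eigenvalue of $WA$ has real part greater than one. We show below that there is exactly one stable equilibrium, except with exponentially small probability. The *activity* is this equilibrium. On the exceptional event it may be any measurably chosen solution of (2.1). We denote by $P_W$ the law of the activity over $\xi$, at fixed $W$.

### 2.1 Connected information

Let $h_k$ be the supremum of the differential entropy over all laws with the same $k$-neuron marginals as $P_W$. Then $h_N$ is the entropy of $P_W$, and

$$
I_k=h_{k-1}-h_k,\qquad \Delta_k=h_k-h_N=\sum_{j>k}I_j .
$$

A function is *$k$-body* if it is a finite sum of measurable functions of at most $k$ neurons each. The usual convex duality for marginal constraints (see [16]) gives

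$$
\Delta_k=\inf_H\mathrm{KL}(P_W\,\|\,e^H), \tag{2.7}
$$

where $H$ is $k$-body with $P_W$-integrable terms and $\int e^H=1$. Duality applies because the marginals fix the second moments, and relative entropy to a standard Gaussian is convex with weakly compact level sets. A countable family of $H$ suffices, so near-minimizers can be chosen measurably in $W$.

The weight used in [14], and its normalized version, are

$$
q_W(\phi)=\frac{e^{-|\phi-Wf(\phi)|^2/2D}}{(2\pi D)^{N/2}},\qquad Q_W=\frac{q_W}{Z_W},\qquad Z_W=\int q_W . \tag{2.8}
$$

Expanding the square shows that $\log q_W$ is 2-body.

**Theorem 1.** *Under the assumptions above, put $\delta_k=\sum_{j>k}r^j/2j$. As $N\to\infty$, the following limits hold in $L^1$ with respect to $W$:*

$$
\frac{I_2}{N}\to\frac12\log\frac{G_0}{D},\qquad \Delta_k\to\delta_k\quad\text{for each fixed }k\ge2,
$$

$$
\mathrm{KL}(P_W\,\|\,Q_W)\to\delta_0=-\tfrac12\log(1-r).
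$$

*In particular, $I_k\to r^k/2k$ for each $k\ge3$, and*

$$
\sum_{k=3}^NI_k\;\to\;-\frac12\log(1-r)-\frac r2-\frac{r^2}{4}. \tag{2.9}
$$

### 2.2 The Jacobian

Let $J=\det(1-WA)$, and let $\mu(dW,d\phi)=q_W(\phi)\Pr(dW)\,d\phi$ be the joint weight without the Jacobian. For nonnegative $u$, the area formula gives

$$
\mathbb E\sum_{\phi\text{ solves (2.1)}}u(W,\phi)=\int u\,|J|\,d\mu . \tag{2.10}
$$

Likewise, $P_W$ has density $|J|q_W$ on the set of selected equilibria and zero elsewhere.

We compare two probability laws for $(W,\phi)$. The first, $\mathbb P$, is the true one. The second is

$$
\mathbb Q=\mathfrak m^{-1}1_{\{\|W\|\le R\}}\,\mu,
$$

where $R$ is a large constant and $\mathfrak m$ normalizes. Under $\mathbb Q$, the law of $\phi$ given $W$ is $Q_W$. A *loop* is a trace

$$
\Theta(a_1,\dots,a_n)=\operatorname{Tr}(Wa_1\cdots Wa_n).
$$

The following facts are proved in Appendices A and B.

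**Proposition 2.** *There are $R<\infty$, $\rho>1$ and a cutoff $\chi(W,\phi)\in[0,1]$ such that the following hold for large $N$.*

*(a) With probability at least $1-Ce^{-cN}$ there is exactly one stable equilibrium.*

*(b) We have $\frac12\le\mathfrak m\le\mathbb EZ_W\le C$ and $\mathbb Q(\chi<1)\le Ce^{-cN}$. The law $\mathbb P$ is within $Ce^{-cN}$ of $\mathfrak m\chi J\,\mathbb Q$ in total variation. The function $\chi J\ge0$ is bounded in $L^2(\mathbb Q)$, and $\log|J|$ is bounded in $L^2(\mathbb P)$. The laws $\mathbb P$ and $\mathbb Q$ are mutually contiguous.*

*(c) Where $\chi>0$, we have $\log J=-\sum_{n\ge1}\frac1n\operatorname{Tr}(WA)^n$. Uniformly in $n$,*

$$
\mathbb E_{\mathbb Q}\big[\chi\,|\operatorname{Tr}(WA)^n|/n\big]\le C\rho^{-n}.
$$

*Each fixed loop with arguments $1$ and $g(\phi)$ has bounded exponential moments of every order under $\mathbb Q$.*

*(d) Under either law, $\langle\phi^2\rangle_N\to G_0$ in probability. For bounded Lipschitz $\psi$,*

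$$
\frac1N\sum_i\mathbb E\big(\mathbb E[\psi(\phi_i)\mid W]-\langle\psi\rangle_{G_0}\big)^2\to0 .
$$

*(e) If $u_N(W,\phi)$ is uniformly bounded and $C^1$ in $\phi$, and $\mathbb E_{\mathbb Q}|\nabla_\phi u_N|^2\to0$, then $\mathbb E_{\mathbb Q}\operatorname{Var}(u_N\mid W)\to0$.*

## 3 Large $N$ solution

### 3.1 The total dependence

We first compute $\Delta_1=h_1-h_N$, working under $\mathbb P$. The density formula gives

$$
h_N=\frac N2\log(2\pi eD)-\mathbb E[\log|J|\mid W],
$$

and the last term is bounded in $L^1$.

The quantity $h_1$ is the sum of the single-neuron entropies, so $h_1/N\le\frac12\log(2\pi e\,\mathbb E[\langle\phi^2\rangle_N\mid W])$. By (2.6) and Proposition 2(d), the positive part of $h_1/N-\frac12\log(2\pi eG_0)$ tends to zero in $L^1$.

For the lower bound, let $\hat\phi$ be the cell of the grid $\epsilon\mathbb Z^N$ containing $\phi$, with $\epsilon<1$. By the chain rule, the mean relative entropy of $P_W(\cdot\mid\hat\phi)$ to $Q_W(\cdot\mid\hat\phi)$ is at most $\mathbb E\log|J|+\log\mathbb EZ_W\le C$. The mean oscillation of $\log q_W$ over the cell is at most $C\epsilon N$. Writing $h(\cdot\mid\cdot)$ for mean conditional entropy, we obtain

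$$
h(\phi\mid W,\hat\phi)\ge N\log\epsilon-C\epsilon N-C.
$$

By subadditivity,

$$
\mathbb Eh_1\ge\sum_ih(\hat\phi_i\mid W)+h(\phi\mid W,\hat\phi).
$$

By Proposition 2(d) and Fatou's lemma, the lower limit of $N^{-1}\sum_ih(\hat\phi_i\mid W)$ is at least the entropy of the discretized Gaussian. That entropy is at least $\frac12\log(2\pi eG_0)-\log\epsilon$. Letting $\epsilon\to0$ gives

$$
\frac{\Delta_1}N\to\frac12\log\frac{G_0}D\quad\text{in }L^1. \tag{3.1}
$$

### 3.2 An auxiliary field

In Secs. 3.2 to 3.4 we work under $\mathbb Q$. Put $x=(\phi,f(\phi))\in\mathbb R^{2N}$, so that

$$
q_W\propto e^{-x^TKx/2},\qquad K=D^{-1}(1,-W)^T(1,-W).
$$

Let $\gamma=1+(1+R^2)/D$ and $M=\gamma-K$. Then $1\le M\le\gamma$. Given $(W,\phi)$, draw a *field*

$$
Y=(Y^1,Y^2)=Mx+M^{1/2}\eta, \tag{3.2}
$$

with $\eta$ standard Gaussian. Given $(W,Y)$, the neurons are independent, with densities

$$
\nu(\phi_i\mid Y_i)\propto\exp\Big(Y^1_i\phi_i+Y^2_if(\phi_i)-\frac\gamma2\big(\phi_i^2+f(\phi_i)^2\big)\Big). \tag{3.3}
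$$

Alternating (3.2) and (3.3) gives a Markov chain on configurations. Its transition operator

$$
\mathcal Ku=\mathbb E\big[\mathbb E[u\mid W,Y]\mid W,\phi\big]
$$

is self-adjoint on $L^2(\mathbb Q)$, with $0\le\mathcal K\le1$. The chain forgets the gains in a time that does not grow with $N$.

**Lemma 3.** *With $g=g(\phi)\in\mathbb R^N$, we have $\lim_{t\to\infty}\limsup_N\mathbb E\langle(\mathcal K^tg)^2\rangle_N=0$.*

*Proof.* By symmetry it suffices to consider $u_t=\mathcal K^tg(\phi_1)$. Put $\tilde u_t=\mathbb E[u_t\mid W,Y]$. Then $u_{t+1}$ is the Gaussian average of $\tilde u_t(Mx+M^{1/2}\eta)$, and its gradient in $x$ is $\mathbb E_\eta[\tilde u_tM^{1/2}\eta]$. Hence $|\nabla_\phi u_{t+1}|^2\le C\operatorname{Var}(\tilde u_t\mid W,\phi)$, and

$$
\mathbb E|\nabla_\phi u_{t+1}|^2\le C\,\mathbb E\big[u_0\,\mathcal K^{2t+1}(1-\mathcal K)u_0\big]\le\frac C{t+1}.
$$

Along any sequence with $t,N\to\infty$, Proposition 2(e) gives $\mathbb E\operatorname{Var}(u_t\mid W)\to0$. Moreover, $\mathbb E[u_t\mid W]=\mathbb E[g(\phi_1)\mid W]$ tends to zero in $L^2$ by Proposition 2(d). ∎

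### 3.3 Loop expansion

Divide the neurons into $m$ blocks whose sizes differ by at most one. A *history* starts from the root $(W,\phi)\sim\mathbb Q$ and applies a fixed finite list of the following moves, each with fresh randomness:

1. Draw a field from an existing configuration by (3.2).
2. Draw a configuration from an existing field by (3.3).
3. *Splice*: choose a field, and form a configuration by taking each block either from the field's parent or from one of the configurations drawn from the field.

Because (3.3) is a product law, every configuration has law $\mathbb Q$ jointly with $W$.

A *profile* is a fixed linear combination of the constant vector and the vectors $g(\phi')$, where $\phi'$ ranges over the configurations of the history. We call a family *asymptotically Gaussian* if its moments are bounded and all its subsequential limits in law are jointly Gaussian. The next lemma is proved in Appendix C.

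**Lemma 4.** *In any history, the loops whose arguments are profiles are asymptotically Gaussian, and*

$$
\operatorname{Cov}\big(\Theta(a_1,\dots,a_n),\Theta(a'_1,\dots,a'_{n'})\big)=\delta_{nn'}\lambda^{2n}\sum_{s\in\mathbb Z_n}\prod_{l\in\mathbb Z_n}\mathbb E\langle a_la'_{l+s}\rangle_N+o(1).
$$

Fix a maximal loop length $L$. Let $T_j^L[a]$ be the part of

$$
-\sum_{n=1}^L\frac1n\operatorname{Tr}\big(W(U+a)\big)^n
$$

that is homogeneous of degree $j$ in $a$. Then $\sum_jT_j^L[g]$ is the truncated expansion of $\log J$, and $T_j^L[g]$ is $j$-body.

Suppose that the profiles $a,a'$ satisfy $\mathbb E\langle a\rangle_N\to0$ and $\mathbb E\langle a'\rangle_N\to0$. In Lemma 4, a rotation then contributes only if it matches each $a$ with an $a'$ and each $U$ with a $U$. Therefore

$$
\operatorname{Cov}\big(T_j^L[a],T^L_{j'}[a']\big)=\delta_{jj'}\,c_j^L\,\big(\mathbb E\langle aa'\rangle_N\big)^j+o(1), \tag{3.4}
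$$

where

$$
c_j^L=\sum_{n=\max(j,1)}^L\frac1n\binom nj\lambda^{2n}U^{2(n-j)} .
$$

For $j\ge1$ and $0\le y<1$ we have $\sum_{n\ge j}\frac1n\binom njy^{n-j}=\frac1j(1-y)^{-j}$. It follows that

$$
\lim_{L\to\infty}\lim_{N\to\infty}\operatorname{Var}T_j^L[g]=\frac{r^j}{j}. \tag{3.5}
$$

### 3.4 Independence from lower-order observables

Fix $k\ge0$ and $L$. Let $T[a]$ be $\sum_{j>k}T_j^L[a]$ minus its mean, and let $\Omega(y)=\sum_{j>k}c_j^Ly^j$ be the corresponding covariance polynomial. Note that $\Omega(y)=O(y^{k+1})$ near zero.

**Proposition 5.** *Let $H=H_N(W,\phi)$ be any sequence of real measurable functions that are $k$-body in $\phi$. Then, for every real $s$,*

$$
\mathbb E\,e^{iH+isT[g]}-\mathbb E\,e^{iH}\;\mathbb E\,e^{isT[g]}\to0 .
$$

No size or smoothness condition is placed on $H$, and its dependence on $W$ is arbitrary.

*Proof.* We first prove the statement for a substitute for $T[g]$ that is adapted to the product law (3.3). We then transfer it to $T[g]$.

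*Step 1: the substitute.* Fix $t$. For a configuration $\phi'$, let $w(\phi')$ be the sum of the vectors $g$ over the first $t$ states of a fresh run of the chain, the first state being $\phi'$. Draw $Y$ from the root $\phi$, draw $\phi'$ from $Y$, and set $\kappa=w(\phi)-w(\phi')$. This is a profile, and

$$
\mathbb E[\kappa\mid W,Y]=0,\qquad \mathbb E[\kappa\mid W,\phi]=(1-\mathcal K)\sum_{l<t}\mathcal K^lg=g-\mathcal K^tg=:\bar g. \tag{3.6}
$$

The substitute is $X=\mathbb E[T[\kappa]\mid W,Y,\phi]$.

For a set $S$ of blocks, let $\mathcal F_S$ be generated by $W$, $Y$ and the neurons of $\phi$ in those blocks. Copies of $\kappa$ that are independent given $\mathcal F_S$ can be produced within a larger history. To do so, draw new configurations from $Y$, splice in the blocks $S$ of $\phi$, and start new runs.

The average of $T$ over $n$ such copies is within $C/\sqrt n$ of $\mathbb E[X\mid\mathcal F_S]$ in $L^2$, uniformly in $N$. By Lemma 4, these conditional expectations are therefore asymptotically Gaussian, jointly with $T[g]$. The same holds jointly with their values at other splices attached to $Y$, and at a second field drawn from the root. Applying (3.4) to two copies gives

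$$
\mathbb E\big(\mathbb E[X\mid\mathcal F_S]\big)^2=\Omega\big(\mathbb E\langle\mathbb E[\kappa\mid\mathcal F_S]^2\rangle_N\big)+o(1). \tag{3.7}
$$

*Step 2: components on at most $k$ blocks are small.* Take $m>k$. Given $(W,Y)$ the blocks are independent, so $X$ has an orthogonal Hoeffding decomposition $X=\sum_SX_S$. Here $X_S$ is a linear combination of the $\mathbb E[X\mid\mathcal F_{S'}]$ with $S'\subset S$, and it averages to zero over each block in $S$.

Decompose $\mathbb E[\kappa\mid W,Y,\phi]$ in the same way, but over single neurons. By (3.6) there is no constant term. A given nonempty set of neurons lies in a uniformly random set of $n$ neurons with probability at most $n/N$. Permutation symmetry thus gives, for $|S|=k$,

$$
\mathbb E\langle\mathbb E[\kappa\mid\mathcal F_S]^2\rangle_N\le\Big(\frac km+o(1)\Big)\mathbb E\langle\kappa^2\rangle_N .
$$

By (3.7), with constants $C_t$ that do not depend on $m$,

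$$
\limsup_N\sum_{|S|\le k}\mathbb EX_S^2\le\binom mk\,\Omega\Big(\frac{C_tk}m\Big)\le\frac{C_t}m. \tag{3.8}
$$

*Step 3: the other components decouple from $H$.* List the sets with $|S|>k$ in order of nonincreasing size. For one of them, put

$$
F=e^{isX_S}-\mathbb Ee^{isX_S},\qquad \Psi=e^{iH}\prod_{S'\text{ after }S}e^{isX_{S'}} .
$$

Each term of $H$ misses some block of $S$, and so does each later $X_{S'}$. Hence $\Psi=\prod_{b\in S}\Psi_b$, where $|\Psi_b|=1$ and $\Psi_b$ does not depend on block $b$.

Condition on $W$, $Y$ and the blocks outside $S$. Apply the Cauchy–Schwarz inequality once for each $b\in S$. Each application removes the factors $\Psi_b$ and duplicates block $b$. After averaging over the conditioning by Jensen's inequality, the result is

$$
|\mathbb E[F\Psi]|^{2^{|S|}}\le\mathbb E\prod_{\sigma\in\{0,1\}^S}F_\sigma(\phi^\sigma). \tag{3.9}
$$

Here $\phi^\sigma$ takes block $b$ from the root if $\sigma_b=0$, and from a second configuration drawn from $Y$ if $\sigma_b=1$. The function $F_\sigma$ is $F$ or $\bar F$ according to the parity of $\sigma$.

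The variables $X_S(\phi^\sigma)$ are centered and pairwise uncorrelated, because any two use independent copies of some block in $S$. They are asymptotically Gaussian by Step 1, and hence asymptotically independent. Since $F$ is a bounded continuous function of $X_S$ with mean zero, the right side of (3.9) tends to zero.

We can therefore replace the factors $e^{isX_S}$ with $|S|>k$ by their means, one after another. Each mean is $e^{-s^2\mathbb EX_S^2/2}+o(1)$. The variable $X$ does not depend on $m$, so letting $m\to\infty$ in (3.8) yields

$$
\mathbb E\big[e^{iH}(\mathcal E(X)-1)\big]\to0,\qquad \mathcal E(X):=e^{isX+s^2\mathbb EX^2/2}. \tag{3.10}
$$

*Step 4: removing the field.* Since $H$ depends only on $(W,\phi)$, we may replace $\mathcal E(X)$ in (3.10) by $\Lambda=\mathbb E[\mathcal E(X)\mid W,\phi]$. Let $X'$ be the copy of $X$ built on a second field drawn from the root. Asymptotic Gaussianity, (3.4) and (3.6) give

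$$
\begin{aligned}
\mathbb E|\Lambda-\mathcal E(T[g])|^2&=e^{s^2\mathbb EXX'}-2e^{s^2\mathbb EXT[g]}+e^{s^2\mathbb ET[g]^2}+o(1)\\
&=e^{s^2\Omega(\mathbb E\langle\bar g^2\rangle_N)}-2e^{s^2\Omega(\mathbb E\langle\bar gg\rangle_N)}+e^{s^2\Omega(\mathbb E\langle g^2\rangle_N)}+o(1).
\end{aligned}
$$

By Lemma 3, this vanishes when $N\to\infty$ and then $t\to\infty$. Thus (3.10) holds with $T[g]$ in place of $X$, which is the claim. ∎

### 3.5 Connected information of every order

We now prove Theorem 1. For $k=0$ or $k\ge2$, let $d_k$ be the infimum of $\mathrm{KL}(P_W\|e^Hq_W)$ over $k$-body $H$ with integrable terms and $\int e^Hq_W=1$. Then $d_0=\mathrm{KL}(P_W\|Q_W)$. For $k\ge2$ we have $d_k=\Delta_k$, because $\log q_W$ is 2-body. By (3.1) and $I_2=\Delta_1-\Delta_2$, it suffices to show that $d_k\to\delta_k$ in $L^1$.

*The limiting likelihood ratio.* Any subsequence has a further one along which $\mathfrak m$, all the $T_j^L[g]$ and $\log(\mathfrak m|J|)$ converge jointly in law under $\mathbb Q$. We call the last limit $\ell$ and keep the same symbols for the others.

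By Proposition 2(c), $\ell$ is the limit in probability of $\log\mathfrak m+\sum_jT_j^L[g]$ as $L\to\infty$. It is therefore jointly Gaussian with these variables, and the convergence holds in $L^2$. By Proposition 2(b), $\mathbb Ee^\ell=1$, and limits under $\mathbb P$ are obtained by tilting with $e^\ell$.

Put $T_-^L=\sum_{j\le k}T_j^L[g]$. Terms of different lengths or degrees are uncorrelated. Hence $\ell=\ell_-+\ell_+$, where $\ell_+$ is the limit of $T[g]$ as $L\to\infty$ and $\ell_-$ is the limit of $T_-^L$ plus constants. By (3.5), $\operatorname{Var}\ell_+=2\delta_k$.

*Upper bound.* For $\|W\|>R$ use the model $Q_W$, which gives $d_k\le N\log(1+C\|W\|)+2\sqrt{Z_W}$. This event has exponentially small probability, so it contributes $o(1)$ to $\mathbb Ed_k$.

For $\|W\|\le R$ use the model proportional to $e^{T_-^L}q_W$. Jensen's inequality, applied to the logarithm of its normalization, gives

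$$
\mathbb Ed_k\le\mathbb E_{\mathbb P}\Big[1_{\{\|W\|\le R\}}\big(\log(\mathfrak m|J|)-T_-^L\big)\Big]+\log\mathbb E_{\mathbb Q}e^{T_-^L}+o(1).
$$

All the integrands are uniformly integrable by Proposition 2(b,c) and the bound $|T_-^L|\le CN$. Since $\operatorname{Cov}(\ell,T_-^L)=\operatorname{Var}T_-^L$, the right side tends to

$$
\mathbb E\big[e^\ell(\ell-T_-^L)\big]+\log\mathbb Ee^{T_-^L}=\tfrac12\big(\operatorname{Var}\ell-\operatorname{Var}T_-^L\big).
$$

Letting $L\to\infty$ gives $\limsup_N\mathbb Ed_k\le\delta_k$.

*Lower bound.* Suppose that, along a subsequence, the event $\mathcal B=\{d_k<\delta_k-\epsilon\}$ has probability at least $\epsilon>0$. On $\mathcal B$ choose a model $e^Hq_W$ with divergence below $\delta_k-\epsilon$, and set $H=0$ elsewhere.

Let $\varphi(y)=e^y-1-y\ge0$. On $\mathcal B$, the function $H-\log|J|$ is the logarithm of the density ratio of the model to $P_W$. Its exponential has $P_W$-mean at most one, so

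$$
\mathbb E_{\mathbb P}\big[1_{\mathcal B}\,\varphi(H-\log|J|)\big]\le(\delta_k-\epsilon)\Pr(\mathcal B). \tag{3.11}
$$

Thus $H$ is tight under $\mathbb P$, and by contiguity under $\mathbb Q$. Pass to a subsequence along which $H$ and $1_{\mathcal B}$ converge jointly with the variables above.

Every linear combination of $H$, $1_{\mathcal B}$ and $T_-^L$ is $k$-body. By Proposition 5, followed by $L\to\infty$, the variable $\ell_+$ is independent of $(H,1_{\mathcal B},\ell_-)$. Tilting by $e^{\ell_-}e^{\ell_+}$ preserves this independence and leaves $\ell_+$ Gaussian with variance $2\delta_k$.

Given that triple, the limit of $H-\log|J|$ under $\mathbb P$ is therefore Gaussian, with variance $2\delta_k$ and some mean $y$. The conditional mean of $\varphi$ is

$$
e^{y+\delta_k}-1-y\ge\delta_k .
$$

By Fatou's lemma this contradicts (3.11).

Hence $(\delta_k-d_k)_+\to0$ in probability, and also in $L^1$ since $d_k\ge0$. Together with the upper bound, this proves Theorem 1. ∎

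## 4 Applications

### 4.1 Padé activations and the edge of chaos

The assumptions hold for $\tanh$ and for the Padé activations $x/\sqrt{1+\beta^2|x|^{2-2p}}$ with $0\le p\le\frac12$. This includes both Padé functions simulated in [14]. They also hold for the smooth family $x(1+\beta^2x^2)^{-(1-p)/2}$ of [15], for every $0\le p<1$.

The activation, coupling and noise enter (2.9) only through $r$:

| $r$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| Bits missed by the best pairwise model, in the whole network | 0.05 | 0.72 | 2.25 |

Pairwise sufficiency here does not depend on the total correlation being weak. For $f=\tanh$ and $\lambda=1$, condition (2.4) holds at every $D>0$. As $D\to0$, the pairwise information per neuron diverges like $\frac14\log(1/D)$, while $r\sim\sqrt{D/2}\to0$.

On approaching the transition at fixed $D$, the limiting $I_k$ tend to $1/2k$ for every $k\ge3$, whatever the activation. Their sum diverges like $\frac12\log\frac1{1-r}$. The participation dimension found in [14] is $D^f_{PR}=N(1-\lambda^2U^2)^2$, and in terms of it

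$$
1-r=\frac{1-\lambda^2\langle f'^2\rangle_{G_0}}{\sqrt{D^f_{PR}/N}} .
$$

The denominator stays positive at the transition. The higher-order information thus detects an instability at which that formula for the participation dimension remains regular.

Full two-neuron marginals are not needed to obtain a bounded error. The mean of $\log q_W$ is fixed by the moments $\langle\phi_i^2\rangle_\xi$, $\langle\phi_if_j\rangle_\xi$ and $\langle f_if_j\rangle_\xi$, averaged over the noise. Any law matching them has entropy at most $h_N+\mathrm{KL}(P_W\|Q_W)$. These second moments alone therefore determine the entropy to within $-\frac12\log(1-r)+o(1)$.

### 4.2 Comparison to other works

The estimate of the Jacobian in [14] retains only the diagonal couplings $W_{ii}$. Theorem 1 confirms, in the stable phase, the conclusion that the Jacobian is subleading. However, loops of every length contribute at the same order, and their total effect diverges at the transition. The results of [11, 12, 13] concern the covariance matrix, which does not determine the entropies $h_k$.

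The representation (2.10) is the Kac–Rice formula, used in [17, 18, 19] to count equilibria on the exponential scale. Ref. [19] contains the noiseless analogue of (A.1) and a more general form of the determinant identity in (A.5). Our question requires control of the law of the activity to order one in relative entropy.

Several tools come from other settings. Gaussian loop expansions appear for the Sherrington–Kirkpatrick model in [20] and for characteristic polynomials in [21]. The decomposition (3.3) is a Hubbard–Stratonovich transformation, used in a similar way in [22]. Inequality (3.9) is the box-norm inequality of [23, 24]. Conditioning a random matrix on finitely many vectors, as in Appendix C, follows the idea of [25]. To our knowledge, Proposition 5 and Theorem 1 are new.

## 5 Conclusions

We have determined the connected information of every order in a nonlinear random network with quenched noise. In the stable phase, pairs account for an extensive amount of dependence, and all higher orders together account for a finite amount. The contribution of order $k\ge3$ comes from synaptic loops through $k$ fluctuating gains.

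The theorem concerns the analog activity of the whole network at its stable equilibrium. We have not studied the basin of attraction of that equilibrium. Unobserved neurons or binned activity can create further effective interactions. For white or colored noise, and in the chaotic phase, the density is no longer given by (2.8) times a Jacobian. Whether pairwise sufficiency survives there remains open.

## Appendix A: Saddle point and random matrix estimates

### A.1 One and two replicas

Write $f=f(\phi)$ and $G(\phi)=D+\lambda^2\langle f^2\rangle_N$. By Gaussian conditioning, the $\phi$-marginal of $\mu$ has density $(2\pi G(\phi))^{-N/2}e^{-|\phi|^2/2G(\phi)}$. Given $\phi$,

$$
W=B+\tilde W\Sigma,\qquad B=\frac{\lambda^2\phi f^T}{NG(\phi)},\qquad\Sigma=\Big(1-\frac{\lambda^2ff^T}{NG(\phi)}\Big)^{1/2}, \tag{A.1}
$$

where $\tilde W$ has the original law of $W$. The rows are independent, so

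$$
\mathbb E[J\mid\phi]=\det(1-BA)=1-\alpha,\qquad \alpha=\lambda^2\langle\phi ff'\rangle_N/G(\phi).
$$

By (2.2), $0\le\alpha\le1-D/G(\phi)$.

The map $\phi\mapsto z=\phi/\sqrt{G(\phi)}$ is a bijection of each ray, and its Jacobian is $G(\phi)^{-N/2}(1-\alpha)$. Therefore **$(1-\alpha)\mu$ is a probability measure, under which $z$ is standard Gaussian.**

The value $G(\phi)$ is the root of $\big(D+\lambda^2\langle f(\sqrt Gz)^2\rangle_N\big)/G=1$, whose left side is strictly decreasing in $G$. Sublinearity gives

$$
(1-\alpha)^{-1}\le G(\phi)/D\le C(1+\langle z^2\rangle_N)^C,
$$

so the mass of $\mu$ lies between $1$ and $C$.

Cramér's bound at $G_0\pm\epsilon$ shows that $|G(\phi)-G_0|\le\epsilon$ outside a set of $\mu$-mass $Ce^{-cN}$. In the same sense, $\langle\psi(\phi)\rangle_N$ is close to $\langle\psi\rangle_{G_0}$ when $\psi$ is bounded Lipschitz or $\psi(x)=x^2$. Moreover, for each $a$ there is $C_a$ such that

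$$
\mu(\langle\phi^2\rangle_N>C_a)\le Ce^{-aN}. \tag{A.2}
$$

Now let $\mu_2$ be the two-replica weight $q_W(\phi^1)q_W(\phi^2)\Pr(dW)\,d\phi^1d\phi^2$. For bounded $\psi$ with $\langle\psi\rangle_{G_0}=0$, and $\delta>0$, we claim that

$$
\mu_2\Big(\max_a\langle(\phi^a)^2\rangle_N\le G_0+1,\ |\langle\psi(\phi^1)\psi(\phi^2)\rangle_N|>\delta\Big)\le Ce^{-cN}. \tag{A.3}
$$

Integrating out $W$ gives the density of $N$ Gaussian pairs, with covariance $\mathsf G_{ab}=D\delta_{ab}+\lambda^2\langle f^af^b\rangle_N$. On the event in (A.3), $\mathsf G$ lies in a fixed compact set of positive definite matrices. Where $\|\mathsf G-\mathsf G_*\|\le\epsilon$, the density is at most $e^{C\epsilon N}$ times that of independent pairs with covariance $\mathsf G_*$.

The only solution of $\mathsf G_*=D+\lambda^2\langle ff^T\rangle_{\mathsf G_*}$ is $G_0$ times the identity. Indeed, the diagonal is fixed by (2.3). Since $f$ is odd, Mehler's formula bounds the off-diagonal entry of the right side by $(1-D/G_0)|\mathsf G_{*12}|$ in absolute value.

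For any other $\mathsf G_*$, Cramér's bound makes the event $\|\mathsf G-\mathsf G_*\|\le\epsilon$ exponentially unlikely, at a rate independent of small $\epsilon$. At the solution, it does the same for the last condition in (A.3). A finite cover proves the claim.

### A.2 Traces

**Lemma 6.** *Let $O$ either have independent $\mathcal N(0,1/N)$ entries, or be Haar orthogonal on a subspace of bounded codimension and zero on its complement. Let the $\Gamma_l$ be deterministic real matrices of bounded norm, and put $(\Gamma,\Gamma')=N^{-1}\operatorname{Tr}\Gamma\Gamma'^T$. Each joint moment of the traces $\operatorname{Tr}(O\Gamma_1\cdots O\Gamma_n)$, $n\ge1$, is within $O(1/N)$ of that of a Gaussian family with means and covariances*

$$
1_{\{n\text{ even}\}}\prod_{l\le n/2}(\Gamma_l,\Gamma_{l+n/2}),\qquad\delta_{nn'}\sum_{s\in\mathbb Z_n}\prod_l(\Gamma_l,\Gamma'_{l+s}).
$$

*In particular, a trace tends to zero in $L^2$ if one of its $\Gamma_l$ has bounded rank.*

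*Proof.* A product of traces is a sum over indices of $\prod_aO_{i_aj_a}(\Gamma_a)_{j_ai_{a^+}}$, where $a^+$ is the successor of $a$ in its trace. An odd number of factors gives mean zero.

For $2d$ factors, the Wick or Weingarten formula [26] sums over pairings $\pi$ of the row indices and $\sigma$ of the column indices. The weights are $N^{-d}(1_{\{\pi=\sigma\}}+O(1/N))$. Summing over indices leaves a product of traces, each containing a positive even number of the $\Gamma_a$ or their transposes.

The contribution is therefore $O(1/N)$ unless $\pi=\sigma$ and every trace has length two. This requires $\pi(a^+)=\pi(a)^+$. Such a pairing matches each original trace either with a rotation of another one or with its own half-turn. Summing over these pairings gives Wick's formula for the stated family. ∎

Suppose that $\langle\phi^2\rangle_N$ is bounded. Let $\Theta$ be a loop whose arguments are bounded and depend only on $\phi$. By (A.1) and Lemma 6, its moments given $\phi$ are bounded. On the convex set $\|W\|\le R'$, it is $O(1)$-Lipschitz in $\sqrt N\tilde W$. Take $R'\ge R$ large enough that this set has probability close to one. Gaussian concentration for a Lipschitz extension then gives, for any fixed $R$,

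$$
\mu(|\Theta|>t,\ \|W\|\le R\mid\phi)\le Ce^{-ct^2}. \tag{A.4}
$$

### A.3 The linearized network

Choose $\theta<1$ such that $\theta^2>\lambda^2\langle f'^2\rangle_{G_0}$, and such that $\alpha\le\theta$ whenever $\langle\phi^2\rangle_N\le G_0+1$. Fix $\rho\in(1,1/\theta)$, and set

$$
\mathcal T=\{\phi:\langle\phi^2\rangle_N\le G_0+1,\ \lambda^2\langle f'^2\rangle_N\le\theta^2\}.
$$

By Sec. A.1, $\mu(\mathcal T^c)\le Ce^{-cN}$. The next two estimates hold uniformly in $\phi\in\mathcal T$.

*Determinant.* For complex $|\zeta|\le\rho$, put $\Gamma=\zeta\Sigma A(1-\zeta BA)^{-1}$. This differs from $\zeta A$ by a matrix of bounded rank and norm, and

$$
\det(1-\zeta WA)=(1-\zeta\alpha)\det(1-\tilde W\Gamma).
$$

Distinct minors of $\tilde W$ are orthogonal, and those of size $n$ have second moment $n!(\lambda^2/N)^n$. Let $e_n$ denote the elementary symmetric polynomials in the eigenvalues. The Cauchy–Binet formula gives

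$$
\mathbb E|\det(1-\tilde W\Gamma)|^2=\sum_nn!\Big(\frac{\lambda^2}N\Big)^ne_n(\Gamma\Gamma^*)\le\sum_n\Big(\frac{\lambda^2}N\operatorname{Tr}\Gamma\Gamma^*\Big)^n\le C. \tag{A.5}
$$

*Powers.* There are $R\ge6\lambda$ and $n_0$ such that

$$
\mu\Big(\|W\|\le R/2,\ \|(\rho WA)^{n_0}\|\le1/4\ \Big|\ \phi\Big)\ge1-Ce^{-cN}. \tag{A.6}
$$

The bound on $\|W\|$ follows from (A.1). For the second bound we use two published results.

- Take a fixed self-adjoint polynomial in a GOE matrix and deterministic matrices of bounded norm. Almost surely for large $N$, its spectrum lies in any fixed neighborhood of the spectrum obtained by replacing the GOE matrix with a free semicircular element [27, Sec. 4.2].
- An R-diagonal element $y$ satisfies $\|y^n\|\le(n+1)\|y\|\|y\|_2^{n-1}$ [28].

Realize $\tilde W$ as a multiple of an off-diagonal block of a GOE matrix of size $2N$. Its free counterpart is circular, so the counterpart of $X=\tilde W\Sigma A$ is R-diagonal, with 2-norm at most $\theta$. Hence $\|X^n\|\le C(n+1)\theta^n+o(1)$ in probability, with $C$ independent of $n$.

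Write $BA=uw^T$, so that $w^Tu=\alpha$. Lemma 6 gives $w^TX^lu\to0$ for $l\ge1$. Therefore, in norm and in probability,

$$
(WA)^n=X^n+\sum_{a+b<n}\alpha^{n-a-b-1}X^auw^TX^b+o(1).
$$

The norm is at most $C(n+1)^4\theta^n+o(1)$. Choose $n_0$ with $C(n_0+1)^4(\rho\theta)^{n_0}<1/8$. On $\|W\|\le R/2$, the function $\|(WA)^{n_0}\|$ is $O(N^{-1/2})$-Lipschitz in $\sqrt N\tilde W$. Gaussian concentration gives (A.6).

## Appendix B: The stable equilibrium

We prove Proposition 2. Let

$$
\mathcal A=\{(W,\phi):\phi\in\mathcal T,\ \|W\|\le R,\ \|(\rho WA)^{n_0}\|\le1/2\}.
$$

On this compact set, the spectral radius of $WA$ is below $1/\rho$, so $J>0$. Also $\|(1-WA)^{-1}\|\le C$ there.

Let $\chi$ be a product of Lipschitz cutoffs in the four quantities that define $\mathcal A$. By Sec. A.1 and (A.6), it can be chosen to be supported in $\mathcal A$, with bounded Lipschitz constant and with $\mu(\chi<1)\le Ce^{-cN}$.

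**Part (a).** Let $\mathcal N(W,\xi)$ be the sum of $\chi$ over all equilibria. Let $\mathcal N'$ count the equilibria in $\mathcal T$ at which $\chi<1$. By (2.10), (A.5) and the Cauchy–Schwarz inequality, $\mathbb E\mathcal N'\le Ce^{-cN}$. Similarly,

$$
\mathbb E\mathcal N=\int\chi J\,d\mu=\int_{\mathcal T}(1-\alpha)\,d\mu+O(e^{-cN})=1+O(e^{-cN}). \tag{B.1}
$$

The equilibria in $\mathcal A$ lie locally on finitely many $C^1$ branches, along which $d\phi=(1-WA)^{-1}(d\xi+dWf)$. So $\mathcal N$ is locally Lipschitz. In the standard Gaussian variables underlying $(W,\xi)$, we have $|\nabla\mathcal N|\le C\mathcal N'$ almost everywhere.

The Gaussian $L^1$ Poincaré inequality, $\mathbb E|F-\mathbb EF|\le C\,\mathbb E|\nabla F|$, now gives $\mathbb E|\mathcal N-1|\le Ce^{-cN}$. When $\mathcal N'=0$, the value $\mathcal N$ is the number of equilibria in $\mathcal T$. With probability at least $1-Ce^{-cN}$ there is thus exactly one equilibrium in $\mathcal T$. It has $\chi=1$ and is stable.

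It remains to exclude stable equilibria outside $\mathcal T$. We may assume $\|W\|\le R$, so that $|J|\le e^{CN}$. By (2.10) and (A.2), we may also assume that $\langle\phi^2\rangle_N$ is bounded.

At a stable equilibrium, the eigenvalues $\zeta_i$ of $WA$ lie in the compact convex set $\{|\zeta|\le R\|f'\|_\infty,\ \operatorname{Re}\zeta\le1\}$. By Runge's theorem, some polynomial $\mathsf p$ is within $\delta$ of $\log(1+\delta-\zeta)$ on this set. Then $|\mathsf p(0)|\le2\delta$, and

$$
\log|J|\le\sum_i\log|1+\delta-\zeta_i|\le\operatorname{Re}\operatorname{Tr}\mathsf p(WA)+\delta N.
$$

By (A.4), this is at most $4\delta N$ outside a set of mass $Ce^{-c_\delta N^2}$. The expected number of such equilibria is therefore at most

$$
e^{4\delta N}\mu(\mathcal T^c)+Ce^{CN-c_\delta N^2},
$$

which is exponentially small when $\delta$ is small.

**Part (c).** On $\mathcal A$, the function $b(\zeta)=\log|\det(1-\zeta WA)|$ is harmonic for $|\zeta|\le\rho$ and vanishes at zero. Its Fourier coefficients on the circle $|\zeta|=\rho$ give

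$$
\frac{\rho^n}n|\operatorname{Tr}(WA)^n|\le2\operatorname{avg}|b|=4\operatorname{avg}b_+\le4\operatorname{avg}e^b .
$$

The mean of the right side is bounded by (A.5). The exponential moments follow from (A.4), (A.2) and the bound $|\Theta|\le CN$.

**Part (b).** The bounds on the masses and on $\chi J$ follow from Sec. A.1, the choice of $\chi$ and (A.5). By the proof of (a), $\mathbb P(\chi<1)\le Ce^{-cN}$. Also $1_{\{\chi=1\}}\mathbb P\le\chi J\mu$. Together with (B.1), this gives the total variation bound.

To bound $\mathbb E_{\mathbb P}\log^2|J|$, use $\mathbb P\le|J|\mu$ on $\{|J|\le1\}$ and on $\mathcal T$, together with (A.5). The remaining event has exponentially small probability, and on it $0\le\log|J|\le N\log(1+C\|W\|)$.

Finally, under $\mathbb Q$ the density $\mathfrak m\chi J$ is bounded in $L^2$, and its logarithm is tight by (c). This gives mutual contiguity.

**Part (d).** The first statement follows from Sec. A.1 and contiguity. For the second, center $\psi$. The expression then equals $\mathbb E\langle\psi(\phi^1)\psi(\phi^2)\rangle_N$ for two replicas that are independent given $W$.

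Their joint density with respect to $\mu_2$ is at most $|J(\phi^1)J(\phi^2)|$ under $\mathbb P$, and at most $2/Z_W$ under $\mathbb Q$. These bounds are tight under the respective laws, by (b) and by $\mathbb Q(Z_W\le\epsilon)\le2\epsilon$. The claim follows from (A.3).

**Part (e).** Let $\hat u(W,\xi)$ be the sum of $\chi u_N$ over the equilibria. As in (a),

$$
\mathbb E|\nabla_\xi\hat u|\le C\int\chi J\,|\nabla_\phi u_N|\,d\mu+C\,\mathbb E\mathcal N'\to0.
$$

The $L^1$ Poincaré inequality in $\xi$ shows that $\hat u$ differs from a function of $W$ by $o(1)$ in probability. The same is then true of $u_N$ under $\mathbb P$, and by contiguity under $\mathbb Q$. Since $u_N$ is bounded, the claim follows. ∎

## Appendix C: Gaussian statistics of loops

We prove Lemma 4. Let $\mathsf V$ be the matrix whose columns are the block restrictions of the root and of all drawn configurations, together with the first halves $Y^1$ of all fields. The number of columns is fixed. Let $\Pi$ be the projection onto their span, which contains every configuration of the history.

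**Step 1: fourth moments.** For the root, $\phi=\sqrt{G(\phi)}\,z$, so $\langle\phi^4\rangle_N$ is tight. A field drawn from the root is

$$
Y=\gamma x-D^{-1}(\xi,-W^T\xi)+M^{1/2}\eta,\qquad\xi=\phi-Wf(\phi).
$$

Under $\mathbb P$, the vector $\xi$ is Gaussian and independent of $W$. By contiguity, the empirical fourth moment of $Y$ is therefore tight under $\mathbb Q$. Every other configuration or field has the same law as one of these two.

**Step 2: self-averaging.** We claim that, for profiles $a,a'$, the quantities

$$
\langle aa'\rangle_N,\qquad \mathsf V^T\mathsf V/N,\qquad\mathsf V^TWa\mathsf V/N \tag{C.1}
$$

differ from deterministic sequences by $o(1)$ in probability.

Represent the history as a function of a Gaussian vector $\omega$. It consists of $z$, $\sqrt N\tilde W/\lambda$, the vectors $\eta$, and one Gaussian for each neuron drawn from (3.3). These last variables are transformed by the quantile map, which is jointly continuous in the variable and in $Y_i$. By Sec. A.1, the law of $\omega$ has a density with respect to standard Gaussian measure that is bounded on $\{\phi\in\mathcal T\}$.

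If the claim fails, then along a subsequence some entry of (C.1) differs by at least $\epsilon$ between two events, each of probability at least $\epsilon$. Intersect them with an event of probability at least $1-\epsilon/2$ on which the following hold:

- the root lies in $\mathcal T$, and $G(\phi)=G_0+o(1)$;
- $\|W\|\le R$ and $\|\tilde W\|\le C$;
- all configurations, fields and Gaussian vectors used in the moves have bounded empirical fourth moments.

By Gaussian concentration, the two resulting sets contain points $\omega,\omega'$ at distance $O(1)$. Between these points the root changes by $o(\sqrt N)$, while $W$, $M$ and $M^{1/2}$ change by $o(1)$ in norm.

By induction, every later vector changes by $o(\sqrt N)$. This is immediate for fields and splices. For a drawn configuration, continuity of the quantile map gives a change of $o(1)$ on all but $o(N)$ coordinates, and the fourth moments control the rest. Using the fourth moments once more for $a\mathsf V$, every entry of (C.1) changes by $o(1)$. This is a contradiction.

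**Step 3: the columns are nondegenerate.** The columns from the root are orthogonal, and their squared norms divided by $N$ tend to $G_0/m$.

Condition on $W$ and everything drawn before a later column. On an event of probability arbitrarily close to one, some set of $n\ge N/3m$ of its coordinates has joint density at most $C^n$. For a field this follows from $M\ge1$. For a block it follows from (3.3), on the coordinates where $Y_i$ is bounded.

A ball of radius $\epsilon\sqrt N$ then has conditional probability at most $(C\epsilon)^n$. The part of the preceding span within distance $C\sqrt N$ of the origin is covered by a number of such balls independent of $N$. For small $\epsilon$, the new column is thus at distance of order $\sqrt N$ from that span, with high probability.

Consequently $(\mathsf V^T\mathsf V/N)^{-1}$ is tight. By Step 2, the bounded quantities

$$
\operatorname{Tr}\prod_l(\Pi Wa_l)=\operatorname{Tr}\prod_l\big((\mathsf V^T\mathsf V)^{-1}\mathsf V^TWa_l\mathsf V\big) \tag{C.2}
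$$

are asymptotically deterministic.

**Step 4: rotation.** Let $O'$ be an orthogonal matrix that fixes the columns of $\mathsf V$. Replacing $W$ by $O'W$ preserves its Gaussian density, its norm and $q_W(\phi)$. It conjugates $M$ by $O'\oplus1$, which fixes every vector $x$ and every field in the history. The densities of the draws (3.2) are therefore unchanged, and those of (3.3) do not involve $W$.

It follows that we may replace $W$ by $(\Pi+O)W$, keeping all configurations and fields, without changing the joint law. Here $O$ is a fresh Haar matrix on the range of $1-\Pi$.

Condition on the original $W$ and the history, and expand $\operatorname{Tr}\prod_l((\Pi+O)Wa_l)$. The term with no $O$ is (C.2). The terms containing both $\Pi$ and $O$ tend to zero by Lemma 6. The remaining term is covered by Lemma 6 with $\Gamma_l=Wa_l$, and

$$
(Wa,Wa')=\frac1N\sum_ia_ia_i'(W^TW)_{ii}=\lambda^2\,\mathbb E\langle aa'\rangle_N+o(1)
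$$

in probability. Here we used Step 2 and $\max_i|(W^TW)_{ii}-\lambda^2|\to0$, which holds under $\mathbb Q$ by contiguity.

The loops are thus conditionally asymptotically Gaussian, with asymptotically deterministic means and covariances and with uniformly bounded moments. This proves Lemma 4. ∎
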